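# High-Accuracy Training from Low-Precision Reads: The Harmonic Cost of Moving Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-precision training is fast largely because it moves fewer bits. We ask how far this saving can go: *how many bits per data entry must be read to train a linear model to error $\epsilon=2^{-L}$?*

We give a schedule that reads $O(\kappa L+L\log L)$ bits per entry for least squares with a data matrix of condition number $\kappa$. It extends to smooth convex losses with strongly convex regularizers.

Our main result is that the $L\log L$ term is necessary, already for $n\times n$ least squares with $\kappa=3$ and $n\ge L^2$. The bound allows unlimited computation and any storage format that encodes the two halves of the samples separately. It restricts the solver in two ways. With $S$ bits of memory and $P$ switches between the halves, it must have $(P+L)S\le n^2$. Its data-dependent choices of what to read may amount to at most a small constant times $L$ bits per sample.

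In this model, for $n\ge L^4$, well-conditioned square least squares costs $\Theta(L\log L)$ bits per entry. Linear convergence therefore takes $\Theta(\log\log(1/\epsilon))$ bits per entry per pass.

## 1 Introduction

Training a linear model is often limited by the bandwidth between the store that holds the samples and the device that computes gradients. The ZipML framework of Zhang et al. (2017) showed that least squares can be trained without bias from samples quantized to a few bits, and that this yields real speedups. Its guarantee is the $O(1/\sqrt T)$ rate of SGD, so its bound on traffic is exponential in the number $L$ of correct bits.

Iterative refinement and HALP (De Sa et al., 2018) restore linear convergence, but periodically return to high precision. A counting argument does not explain why they should have to. A well-conditioned problem needs only $O(L)$ passes, and its solution depends on only $O(L)$ bits of each entry. This leaves a basic question: *can a good enough data format give linear convergence with a constant number of bits per entry per pass?*

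For the small-memory solvers defined in Section 4, the answer is no, and we determine the necessary precision up to a constant factor.

### 1.1 Summary of Technical Contributions

Let the rows of $A\in\mathbb R^{K\times n}$ be the samples, scaled so that the spectral norm satisfies $\|A\|\le1$. We consider

$$\min_x\ F(x)=\Phi(Ax)+R(x),\tag{1}$$

where the loss $\Phi$ and the regularizer $R$ are closed, proper and convex, with available proximal operators. The cost is the number of bits read from the stored form of $A$. Writing that form once is not charged, and the device may hold vectors of length $K+n$ at working precision. Following ZipML, we mark algorithms by **(+)** and obstacles by **(–)**.

**(+) Linear Models.** If the singular values of $A$ lie in $[1/\kappa,1]$, least squares can be solved to $L$ bits by reading $O(\kappa L+L\log L)$ bits per entry (Theorem 1). The first term is the iteration count of full-precision conjugate gradients. It is not multiplied by $\log\kappa$ or $\log n$.

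**(+) Non-Linear Models.** The same bound holds for a $\beta$-smooth loss and a $\sigma$-strongly convex regularizer, with $\kappa=\sqrt{\beta/\sigma}\ge1$ (Theorem 2). For Lipschitz losses, $O(T)$ bits per entry give error $O(1/T)$ (Theorem 3).

**(–) No Format Removes the $L\log L$ Term.** Suppose the two halves of the samples are encoded separately, and the solver obeys the limits on memory and adaptivity stated in the abstract. Then $n\times n$ systems with $\kappa=3$ and $n\ge L^2$ require $\Omega(L\log L)$ bits per entry (Theorem 4). The permitted formats include floating point, per-sample vector quantization, multiple stochastic roundings, and codes of arbitrary redundancy.

Logarithms are in base 2. Proofs are in the supplemental materials.

## 2 Linear Models

Write $z=(x,y)$ with $y\in\mathbb R^K$, and set

$$\Psi(z)=R(x)+\Phi^*(y),\qquad Mz=(A^\top y,\,-Ax),$$

where $\Phi^*$ is the convex conjugate. A zero of $\partial\Psi+M$ gives a minimizer of (1). Starting from $z_0=0$, we iterate

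$$z_{t+1}=\operatorname{prox}_{\eta\Psi}(z_t-\eta g_t),\tag{2}$$

where $g_t$ stands in for $Mz_{t+1}$. The data enter only through the linear map $M$, whatever the loss.

### 2.1 Storing the Data as Bit Planes

Let $\mu$ be the largest power of two not exceeding $1/\sqrt{\max(K,n)}$. For $j\ge0$, obtain $\hat A_j$ by rounding each entry of $A$, independently and without bias, to an adjacent multiple of $\mu2^{-j}$. The *planes* are $A_0=\hat A_0$ and $A_j=\hat A_j-\hat A_{j-1}$, so $A=\sum_jA_j$.

**Lemma 1.** *Each plane fits in $6Kn$ bits. If $K=n$, each row of a plane fits in $6n$ bits. There is an absolute constant $C_0\ge1$ such that, with probability at least $0.9$,*

$$\|A_j\|\le C_0(j+1)2^{-j}\quad\text{for all }j.$$

The rest of Sections 2 and 3 is deterministic on this event. Let $M_j$ be the map $M$ with $A_j$ in place of $A$.

We also quantize vectors. For $0\ne v\in\mathbb R^p$, let $Q_\alpha(v)$ round each coordinate toward zero, with mesh the largest power of two not exceeding $\alpha\|v\|/\sqrt p$. Set $Q_\alpha(0)=0$. Then $\|Q_\alpha(v)-v\|\le\alpha\|v\|$, and the resulting integers have root mean square at most $2/\alpha$. We apply $Q_\alpha$ separately to the $x$ and $y$ parts.

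### 2.2 Harmonic Refresh

Less significant planes should be read less often. Simply reusing an old product, however, lets errors accumulate. We therefore record the accumulated error and repay it at the next read.

Given $\kappa\in[1,\infty]$, define a period and an accuracy for each plane:

$$w_j=\big\lfloor\min\{2^{j/4},\ \kappa(j+1)\}\big\rfloor,\qquad \alpha_j=2^{-1-w_j/\kappa}.$$

Plane $j$ has a *reference* $r^j$, a *debt* $d^j$, and a cached product $M_jr^j$, all initially zero. Iteration $t$ is as follows.

1. For every $j$, add $z_t-r^j$ to $d^j$.
2. If $t$ is a positive multiple of $w_j$, let $q^j=Q_{\alpha_j}(d^j)$ and $\tilde q^j=Q_{\alpha_j}(z_t-r^j)$. Read plane $j$ once to compute $M_jq^j$ and $M_j\tilde q^j$. Subtract $q^j$ from $d^j$, add $\tilde q^j$ to $r^j$, and update the cache. For all other $j$, let $q^j=0$.
3. Set $g_t=\sum_jM_j(r^j+q^j)$ and apply (2).

### 2.3 Error Control

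Let

$$E_t=\sum_{s=1}^t(Mz_s-g_{s-1}),\qquad \dot z_t=z_t-z_{t-1}.$$

For a horizon $T$ and a weight $\theta$, write $[a]^2=\sum_{t=1}^T\theta^{2t}\|a_t\|^2$. The next lemma bounds the cumulative error by the movement of the iterates.

**Lemma 2.** *Let $1\le\theta^2\le2^{1/(4\kappa)}$ and $\Gamma=200C_0$. For any sequence $z_0=0,z_1,\dots$ from which the $g_t$ are computed as above, $[E]\le\Gamma[\dot z]$.*

We take $\eta$ to be the largest power of two not exceeding $1/(8\Gamma)$. It is an absolute constant.

**Overhead of Reading Planes.** The periods $2^{j/4}$ contribute a geometric series to the cost, and the periods $\kappa(j+1)$ a harmonic one.

**Lemma 3.** *In $T$ iterations, only planes $j\le4\log(2T)+2T/\kappa$ are used. Per entry of $A$, the method reads $O(T+(T/\kappa)\log(2+T/\kappa))$ bits, and its matrix–vector products use $O(T+(T/\kappa)^2)$ single-bit multiplications.*

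### 2.4 Convergence

**Lemma 4.** *Let $\kappa<\infty$. Suppose that a point $z^\star$ and an inner product $\langle\cdot,\cdot\rangle_*$ satisfy, for all $z$ and all $v\in\partial\Psi(z)+Mz$,*

$$\tfrac12\|z\|^2\le\|z\|_*^2\le\tfrac32\|z\|^2,\qquad \langle v,z-z^\star\rangle_*\ge\frac{\|z-z^\star\|^2}{4\kappa}.$$

*Then $\|z_T-z^\star\|^2\le6\,(1+\eta/(6\kappa))^{-T}\|z^\star\|^2$.*

For least squares we use $R=0$ and $\Phi(u)=\frac\kappa2\|u-b\|^2$.

**Theorem 1.** *Let $A$ have full column rank and singular values in $[1/\kappa,1]$, and let $x^\star$ minimize $\|Ax-b\|$. For $L\ge2$, some $T=O(\kappa L)$ gives*

$$\|x_T-x^\star\|\le2^{-L}\big(\|x^\star\|+\kappa\|Ax^\star-b\|\big)$$

*after reading $O(\kappa L+L\log L)$ bits per entry. If $K=n$, then $O(n(L+\log(\kappa n))^2)$ bits of device memory suffice.*

## 3 Non-Linear Models

In ZipML, a non-linear loss is applied to quantized samples, which creates bias. In (2), the non-linearity sits inside the proximal step, so the method needs no change.

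### 3.1 Smooth Losses

**Theorem 2.** *Let $\Phi$ be $\beta$-smooth and $R$ be $\sigma$-strongly convex, with $\beta\ge\sigma>0$, and let $x^\star$ minimize $F$. Run the method on $F/\sqrt{\beta\sigma}$ with $\kappa=\sqrt{\beta/\sigma}$. For $L\ge2$, some $T=O(\kappa L)$ gives*

$$\|x_T-x^\star\|\le2^{-L}\Big(\|x^\star\|+\frac{\|\nabla\Phi(Ax^\star)\|}{\sqrt{\beta\sigma}}\Big)$$

*after reading $O(\kappa L+L\log L)$ bits per entry.*

This covers logistic regression and the squared hinge loss, with ridge or elastic-net regularization.

### 3.2 Non-Smooth Losses

**Theorem 3.** *Let $\Phi$ be $\rho$-Lipschitz and let $D>0$. Run the method on $(D/\rho)F$ with $\kappa=\infty$. After reading $O(T)$ bits per entry, the average $\bar x$ of $x_1,\dots,x_T$ satisfies*

$$F(\bar x)\le F(x)+\frac{\rho D}{\eta T}\qquad\text{whenever }\|x\|\le D.$$

This covers the hinge loss, with no refetching and no assumption on the data distribution.

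## 4 A Lower Bound for Arbitrary Formats

**Problem Setting.** Let $K=n$, and split the samples into the first $\lfloor n/2\rfloor$ and the rest. A *format* maps each half, with its labels, to a finite list of *records*. Each record is a non-empty bit string whose length is fixed in advance. The two maps are arbitrary measurable functions, and there is no limit on total storage.

A *solver* knows the labels $b$ and keeps $S$ bits of state between reads. It repeatedly chooses the address of a record, reads the record, and updates its state. It then outputs $\hat x$. Addresses and the output are functions of the state and $b$. Computation is free, as are random coins shared with the format.

The pair is *$(L,\kappa)$-accurate* if, for every $b$ and every $A$ with singular values in $[1/\kappa,1]$,

$$\|\hat x-A^{-1}b\|\le2^{-L}\|A^{-1}b\|$$

with probability at least $1/2$. We impose two restrictions, for every outcome of the coins.

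- **(R1)** Consecutive reads switch halves at most $P$ times, and $(P+L)S\le n^2$.
- **(R2)** As the input varies, at most $2^{cLn}$ different address sequences occur.

**Theorem 4.** *There are absolute constants $c>0$ and $L_0$ with the following property. Let $L\ge L_0$ and $n\ge L^2$. Every $(L,3)$-accurate pair satisfying (R1) and (R2) reads at least $c\,n^2L\log L$ bits in some run on a matrix with singular values in $[1/3,1]$.*

The method of Section 2 has a single address sequence and switches halves at most twice per plane read. Together with the memory bound of Theorem 1, this gives a matching pair of bounds.

**Corollary 1.** *For large $L$, $n\ge L^4$ and $3\le\kappa\le\log L$, the least worst-case cost of an $(L,\kappa)$-accurate pair satisfying (R1) and (R2) is $\Theta(n^2L\log L)$.*

In particular, a solver covered by Theorem 4 that finishes in $O(L)$ passes must average $\Omega(\log L)$ bits per entry per pass. The iterations of Section 2 attain this average for constant $\kappa$.

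**What the Restrictions Allow.** Skipping samples is free. A mini-batch read in storage order costs at most two switches. Data-independent random sampling costs nothing under (R2).

ZipML-style refetching also satisfies (R2). Suppose ordinary reads follow a data-independent order and cost at least $n$ bits each, and a refetch costs at least $nL$ bits. A budget of $n^2L\log L$ bits then permits only $2^{O(n\log^2L)}$ address sequences.

**Why Restrictions Are Needed.** A format that sees both halves can store the solution. A device with enough memory can read the data once. If $c$ in (R2) were a large constant, the format could tabulate the products of each half with all constant-precision vectors, and the solver could look them up.

### 4.1 Hard Instances

Let $m=12\lfloor n/24\rfloor$. Let $G,H$ be independent $m\times m$ matrices with independent entries uniform in $[-\gamma,\gamma]$, where $\gamma=c_0/\sqrt m$. Independently, let $b$ be uniform in $\{\pm1/\sqrt m\}^m$. The two halves are the equations

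$$x''-Gx'=b\qquad\text{and}\qquad x'-Hx''=0,\tag{3}$$

with solution $x^\star=(x',x'')$. We pad the halves with equations that set the remaining unknowns to zero, and multiply all equations by $2/3$.

Let $\mathcal E$ be the event that $\|G\|,\|H\|\le1/2$. We choose the constant $c_0\le1$ so that $\Pr[\mathcal E]\ge0.9$. On $\mathcal E$, the matrix of (3) is within $1/2$ of a permutation matrix. Hence the scaled system has singular values in $[1/3,1]$, and $\|x^\star\|\le2$.

Fix the coins so that, with probability at least $0.45$, $\mathcal E$ holds and the output is accurate. Cut off any run after $n^3$ reads of the first half. If this ever happens on $\mathcal E$, the theorem already holds, so we assume it does not.

### 4.2 Windows at Every Scale

Divide $[-\gamma,\gamma]$ into $2^\Delta$ equal intervals. Let $G_\Delta$ be the resulting *cell* containing $G$, which specifies the first $\Delta$ digits of every entry. For a fixed string $I$ of first-half addresses, let $U_I$ be the contents of those records. Define

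$$h_\Delta(I)=-\log\Pr[U_I=u\mid G_\Delta=g],\qquad i_\Delta(I)=h_0(I)-h_\Delta(I),$$

evaluated at the realized values $u$ and $g$. Thus $i_\Delta(I)$ measures what the records reveal about the leading $\Delta$ digits. These probabilities are always computed with $I$ held fixed.

Let $\Pi$ be the set of possible first-half address sequences, and let $\nu(\omega)$ count its members with prefix $\omega$. A string $I$ read after the prefix $\omega$ has *surprise* $\log(\nu(\omega)/\nu(\omega I))$. Call $I$ *heavy* if

$$i_\Delta(I)>\Delta m^2/100\qquad\text{or}\qquad\text{its surprise exceeds }\Delta m/100.$$

Split the first-half reads of a run into consecutive *windows*. Each window is *closed* by the first read that makes it heavy. Put $f(\Delta)=\lfloor L/(4\Delta)\rfloor$.

The central step shows that a window gains only $O(\Delta)$ bits of accuracy, however many passes it contains.

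**Lemma 5.** *There is an absolute integer $\Delta_0\ge10$ such that the following holds for every integer $\Delta\in[\Delta_0,L/32]$. The probability that $\mathcal E$ holds, the output is accurate, and fewer than $f(\Delta)$ windows close is $e^{-\Omega(n)}$.*

Each scale therefore demands about $L/\Delta$ deliveries of $\Delta m^2$ bits. The next lemma shows that coding cannot make the same bits serve many scales.

**Lemma 6.** *Let $\Delta_k=400^k\Delta_0$, and let $\ell$ be the largest index with $\Delta_\ell\le L/32$. Outside an event of probability $e^{-\Omega(n)}$, a run that closes at least $f(\Delta_k)$ windows at scale $\Delta_k$, for each $k=1,\dots,\ell$, reads at least $(\ell-1)Lm^2/6400$ bits.*

Since $\ell=\Theta(\log L)$, a union bound over the scales proves Theorem 4.

## 5 Related Work

**Low-Precision Training.** The cost model comes from ZipML (Zhang et al., 2017), and bit-plane storage appears in MLWeaving (Wang et al., 2019). HALP (De Sa et al., 2018) converges linearly. Its stated cost has an $L^2$ term from full-precision passes, and its inner word length grows with the logarithm of the condition number.

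**Variable-Precision Linear Algebra.** Mixed-precision iterative refinement is well developed (Carson and Higham, 2018). The closest precursors of our upper bound are the binary cascade of Kiełbasiński (1981) and on-line multiplication (Fischer and Stockmeyer, 1974). Both halve the precision recursively, so the $L\log L$ count for well-conditioned linear systems is implicit in that approach. Theorems 1 and 2 add a dependence on $\kappa$ with no logarithmic factor, and cover non-linear losses. Theorem 4 shows that the count is optimal in our model.

**Ingredients of the Algorithm.** The primal–dual formulation and its rates are standard (Chambolle and Pock, 2011). Debts are a form of error feedback (Seide et al., 2014), and references are a form of difference compression (Richtárik et al., 2021). Evaluating small terms less often is the idea behind gradient sliding (Lan, 2016).

**Lower Bounds.** Dereziński et al. (2026) show that $\Omega(\kappa\log(1/\epsilon))$ matrix–vector products are needed to solve linear systems. Dagan et al. (2019) and Sharan et al. (2019) prove memory lower bounds for regression from one pass and from fresh samples, respectively. None of these results charges for the precision of a read. We know of no earlier bound above $\Omega(L)$ bits per entry at constant condition number.

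Our induction follows the pattern of pointer chasing (Nisan and Wigderson, 1993). Robust linear independence is used for memory lower bounds by Marsden et al. (2022). Summing information over scales is inspired by the lower bound for harmonic broadcasting (Engebretsen and Sudan, 2006) and by information transfer (Pătraşcu and Demaine, 2006). In those problems, intermediate deadlines are part of the specification. Here only the final answer is prescribed, and Lemma 5 has to supply the deadlines.

## 6 Discussion

We asked whether a constant number of bits per entry per pass can sustain linear convergence. Within the model of Section 4 it cannot, and the price is a factor of $\log\log(1/\epsilon)$. When $\kappa\ge\log L$, the iteration count absorbs this price, and our method averages a constant number of bits per entry per iteration.

The results are asymptotic, and the constants are large. The lower bound concerns square systems and matches the upper bound only when $\kappa=O(\log L)$. We have not proved that the $\kappa L$ term is necessary in this model. It also remains open whether (R2) can be dropped for per-sample formats with few records.

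---

# Supplemental Materials

## A Preliminaries

We use four known facts.

**(P1)** A $K\times n$ matrix with independent mean-zero entries in $[-1,1]$ has norm at most $C(\sqrt K+\sqrt n+t)$ with probability at least $1-2e^{-t^2}$, for an absolute constant $C$ (Vershynin, 2018, Theorem 4.4.5).

**(P2)** Let $b$ be uniform in $\{\pm1/\sqrt m\}^m$, and let $V$ be a fixed linear subspace of dimension at most $m/4$. Then $\operatorname{dist}(b,V)\ge1/2$ with probability $1-e^{-\Omega(m)}$. This is the Hanson–Wright inequality applied to the projection onto $V$ (Vershynin, 2018, Theorem 6.2.1).

**(P3)** Any $N\ge p\ge2$ real polynomials of degree at most $2$ in $p$ variables realize at most $(100N/p)^p$ sign patterns in $\{-,0,+\}^N$. This is Warren's theorem in the form given by Matoušek (2002, Theorem 6.2.1).

**(P4)** Let a matrix have linearly independent columns and singular values $\sigma_k$. Let $\delta_k$ be the distance from column $k$ to the span of the others. Then $\sum_k\sigma_k^{-2}=\sum_k\delta_k^{-2}$ (Tao and Vu, 2010, Lemma A.4).

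## B Analysis of Harmonic Refresh

### B.1 Proof of Lemma 1

Let $N=\max(K,n)$. The matrix $A_0/\mu$ is integral, and its squared entries sum to at most

$$2\|A\|_F^2/\mu^2+2Kn\le8N\min(K,n)+2Kn=10Kn.$$

A signed unary code spends $|k|+2$ bits on an integer $k$. By Cauchy–Schwarz, it uses at most $(\sqrt{10}+2)Kn\le6Kn$ bits in total. If $K=n$, the same computation applies to each row, since rows have norm at most one.

For $j\ge1$, the roundings of an entry in $\hat A_j$ and $\hat A_{j-1}$ lie in one closed interval of the coarser grid. So $A_j/(\mu2^{-j})$ has entries in $\{-2,\dots,2\}$.

Apply (P1) to $(\hat A_j-A)/(\mu2^{-j})$ with $t=(j+2)\sqrt N$. This gives $\|\hat A_j-A\|\le C(j+4)2^{-j}$ for all $j$, except with probability $\sum_j2e^{-(j+2)^2}<0.1$. The triangle inequality finishes the proof. ∎

### B.2 Proof of Lemma 2

Fix a plane and drop its index. Let $d_t$ and $e_t$ be the values of $d$ and $z_t-r$ after step 1 of iteration $t$, so that $d_0=e_0=0$. Let $a_t=\alpha$ if the plane is read at time $t$, and $a_t=1$ otherwise. The updates give

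$$\|e_t\|\le a_{t-1}\|e_{t-1}\|+\|\dot z_t\|,\qquad \|d_t\|\le a_{t-1}\|d_{t-1}\|+\|e_t\|.$$

A product of $k$ consecutive $a_t$ with positive indices is at most $\alpha^{\lfloor k/w\rfloor}$. Since $\alpha\theta^w\le1/2$,

$$\sum_{k\ge0}\theta^k\alpha^{\lfloor k/w\rfloor}\le2w\theta^w.$$

Unroll each recursion and apply Young's convolution inequality. This yields $[d]\le4w^2\theta^{2w}[\dot z]$.

By construction, $E_t=\sum_jM_jd^j_t$. Moreover $\|M_j\|=\|A_j\|$, $w_j^2\le2^{j/2}$ and $\theta^{2w_j}\le2^{(j+1)/4}$. Therefore

$$[E]\le4\cdot2^{1/4}C_0\sum_{j\ge0}(j+1)2^{-j/4}\,[\dot z]\le200C_0[\dot z].\qquad∎$$

### B.3 Proof of Lemma 3

We have $w_j\ge\frac12\min\{2^{j/4},\kappa(j+1)\}$, and a plane is read only if $w_j\le T$. Hence only planes $j\le J:=4\log(2T)+2T/\kappa$ are read. The number of reads is at most

$$\sum_{j\le J}\frac T{w_j}\le13T+\frac{2T}\kappa\big(1+\ln(J+1)\big),$$

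where the last term is absent for $\kappa=\infty$. For finite $\kappa$, we have $\ln(J+1)=O(\log\kappa+\log(2+T/\kappa))$. With Lemma 1, this gives the bound on bits read.

If a list of integers has root mean square at most $s\ge1$, their bit lengths have root mean square $O(1+\log s)$. By Cauchy–Schwarz, schoolbook multiplication in one read of plane $j$ takes $O(Kn(1+w_j/\kappa))$ bit products. Summing over reads adds $O((J+1)T/\kappa)$ per entry to the previous bound. The total per entry is $O(T+(T/\kappa)^2)$. ∎

### B.4 Proof of Lemma 4

Define $v_t=-\dot z_t/\eta-g_{t-1}+Mz_t$. By (2), $v_t\in\partial\Psi(z_t)+Mz_t$. The corrected iterates $u_t=z_t-\eta E_t$ satisfy $u_t=u_{t-1}-\eta v_t$.

For any $\theta$ allowed in Lemma 2, this identity gives $[\dot z]\le\eta[v]+\eta(1+\theta)[E]$. Since $\eta\Gamma\le1/8$ and $\theta\le2$, Lemma 2 gives $8[E]\le[v]+3[E]$. That is,

$$5[E]\le[v].\tag{4}$$

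In any inner product and for any $z$,

$$\begin{aligned}\|u_{t-1}-z\|_*^2-\|u_t-z\|_*^2&=2\eta\langle v_t,z_t-z\rangle_*-2\eta^2\langle v_t,E_t\rangle_*+\eta^2\|v_t\|_*^2\\&\ge2\eta\langle v_t,z_t-z\rangle_*+\eta^2\big(\tfrac12\|v_t\|_*^2-2\|E_t\|_*^2\big).\end{aligned}\tag{5}$$

Take $\theta^2=1+\eta/(6\kappa)\le2^{1/(4\kappa)}$ and $D_t=\|u_t-z^\star\|_*^2$. We have $\|z_t-z^\star\|^2\ge D_t/3-\eta^2\|E_t\|^2$. The hypotheses and (5) now give

$$D_{t-1}-\theta^2D_t\ge\eta^2\big(\tfrac14\|v_t\|^2-4\|E_t\|^2\big).$$

Multiply by $\theta^{2t-2}$ and sum over $t$. Using (4) and $\theta^2\le2$,

$$D_0-\theta^{2T}D_T\ge\eta^2\theta^{-2}\big(\tfrac14[v]^2-4[E]^2\big)\ge\eta^2\theta^{2T}\|E_T\|^2.\tag{6}$$

Thus $\|z_T-z^\star\|^2\le4(D_T+\eta^2\|E_T\|^2)\le4\theta^{-2T}D_0\le6\theta^{-2T}\|z^\star\|^2$. ∎

### B.5 Proof of Theorem 1

The operator $\partial\Psi+M$ maps $(x,y)$ to $(A^\top y,\ y/\kappa+b-Ax)$. It vanishes at $z^\star=(x^\star,\kappa(Ax^\star-b))$. With $A^+$ the pseudoinverse, define

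$$\langle z,\tilde z\rangle_*=\langle z,\tilde z\rangle-\frac1{2\kappa}\big(\langle x,A^+\tilde y\rangle+\langle\tilde x,A^+y\rangle\big).$$

The norm comparison in Lemma 4 follows from $\|A^+\|\le\kappa$. Now write $(x,y)$ for $z-z^\star$, so that $v=(A^\top y,\ y/\kappa-Ax)$. Then

$$\begin{aligned}\langle v,z-z^\star\rangle_*&=\frac{\|y\|^2}\kappa-\frac1{2\kappa}\Big(\langle y,AA^+y\rangle+\frac{\langle x,A^+y\rangle}\kappa-\|x\|^2\Big)\\&\ge\frac{\|x\|^2+\|y\|^2-\|x\|\|y\|}{2\kappa}\ \ge\ \frac{\|z-z^\star\|^2}{4\kappa}.\end{aligned}$$

Lemmas 3 and 4 give the accuracy and the cost.

**Finite Memory.** Let $K=n$. Round each proximal output $z_t$ to a point $z_t+\xi_t$ of a fixed dyadic grid, with $\|\xi_t\|\le\zeta$, and continue from the rounded point. Then (2) holds for the unrounded outputs with $g_t-\xi_t/\eta$ in place of $g_t$. Define $E_t$ and $v_t$ accordingly.

Lemma 2, applied to the rounded sequence, gives $[E]\le\Gamma[\dot z]+\chi$ with $\chi=O(\zeta T^{3/2}\theta^T)$. So (4) becomes $5[E]\le[v]+8\chi$, and

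$$\tfrac14[v]^2-4[E]^2\ge2[E]^2-400\chi^2.$$

Through (6), the final error grows by $O(\zeta T^{3/2})$. Since $\|b\|\le\|x^\star\|\le\kappa\|b\|$, it suffices to take $\zeta$ to be a small constant times $2^{-L}T^{-3/2}\|b\|$.

The quantizer maps grid vectors to grid vectors, and the planes are dyadic, so all other vector operations are exact. The iterates have norm $O(\kappa\|b\|)$. By the recursions in B.2, every stored vector has norm at most $\mathrm{poly}(T)\,\kappa\|b\|$. The device thus holds $O(L+\log\kappa)$ vectors with $O(L+\log(\kappa n))$ bits per coordinate. ∎

### B.6 Proofs of Theorems 2 and 3

After the scaling in Theorem 2, the loss is $\kappa$-smooth and the regularizer is $1/\kappa$-strongly convex. Hence $\Psi$ is $1/\kappa$-strongly convex. Since $M$ is skew-symmetric, Lemma 4 applies with the Euclidean inner product and $z^\star=(x^\star,\nabla\Phi(Ax^\star)/\sqrt{\beta\sigma})$. Lemma 3 gives the cost. ∎

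For Theorem 3, work with the scaled functions, so that $\Phi$ is $D$-Lipschitz. Sum (5) in the Euclidean inner product and use (4) with $\theta=1$. For every $z=(x,y)$,

$$\sum_{t=1}^T\langle v_t,z_t-z\rangle\le\frac{\|z\|^2}{2\eta}.$$

Let $\mathcal L(x,y)=R(x)+\langle y,Ax\rangle-\Phi^*(y)$. The subgradient inequality gives

$$\langle v_t,z_t-z\rangle\ge\mathcal L(x_t,y)-\mathcal L(x,y_t)\ge\mathcal L(x_t,y)-F(x).$$

Choose $y\in\partial\Phi(A\bar x)$, so that $\|y\|\le D$ and $\mathcal L(\bar x,y)=F(\bar x)$. By convexity, the scaled error is at most $D^2/(\eta T)$. Multiplying by $\rho/D$ gives the claim, and Lemma 3 gives the cost. ∎

## C Proof of the Lower Bound

Set $r=m/6$ and $\tau=2^{-\Delta}$. A *flat* is an affine subspace of $\mathbb R^{2m}$ of dimension at most $r$. Vectors $w_1,\dots,w_r$ are *$\delta$-separated* if each is at distance at least $\delta$ from the linear span of the others. Implied constants are absolute. We use $L\le\sqrt n$ and $n\le3m$ throughout, and take $L_0$ large.

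### C.1 Few Matrices Are Predictable

**Lemma 7.** *Fix $\delta>0$ and flats $V_1,\dots,V_r$. Let $\mathcal S$ be the set of $G\in[-\gamma,\gamma]^{m\times m}$ with $\|G\|\le1/2$ whose graph $\{(x,Gx)\}$ contains $\delta$-separated vectors $w_1,\dots,w_r$ with $\operatorname{dist}(w_k,V_k)<\tau\delta$ for all $k$. The fraction of cells at scale $\Delta$ that meet $\mathcal S$ is at most $2^{O(m^2)}\tau^{m^2/24}$.*

*Proof.* We give each $G\in\mathcal S$ a code. We show that there are few codes, and that each code confines $G$ to a small set.

**The code.** Choose $\tilde w_k\in V_k$ within $\tau\delta$ of $w_k$. Let $W$ and $\tilde W$ have these vectors as columns. By (P4), at least $r/2$ singular values of $W$ are at least $\delta/2$. So there is an $r\times(r/2)$ matrix $Z$ with $\|Z\|\le2/\delta$ such that $O=WZ$ has orthonormal columns. Put $\tilde O=\tilde WZ$. Then

$$\|\tilde O-O\|_F\le2\tau\sqrt r,\qquad\|\tilde O\|_F\le3\sqrt r.$$

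The code of $G$ is the entrywise floor $\lfloor\sqrt m\,\tilde O/\tau\rfloor$.

**Counting codes.** The $mr$ entries of $\tilde O$ are fixed polynomials of degree at most two in the entries of $Z$ and the coordinates of the $\tilde w_k$ within their flats. We may take the number of variables to be

$$p=r^2/2+r^2=m^2/24.$$

The integer matrix $\lfloor\sqrt m\,\tilde O\rfloor$ has Frobenius norm at most $4\sqrt{mr}$, so it takes $2^{O(m^2)}$ values. Given its value, the code is determined by comparing each entry with $1/\tau$ thresholds. By (P3) with $N=mr/\tau=4p/\tau$, there are at most $2^{O(m^2)}\tau^{-m^2/24}$ codes in all.

**One code.** Fix a representative $G^\circ$ of a code, with frame $O^\circ$. Any $G$ with the same code has $\|O-O^\circ\|_F\le5\tau\sqrt r$. The frames lie in the respective graphs, so

$$O=\begin{pmatrix}X\\GX\end{pmatrix},\qquad O^\circ=\begin{pmatrix}X^\circ\\G^\circ X^\circ\end{pmatrix}$$

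for some $X,X^\circ$. The identity $(G-G^\circ)X^\circ=G(X^\circ-X)+(GX-G^\circ X^\circ)$ gives $\|(G-G^\circ)X^\circ\|_F\le4\tau\sqrt m$.

Any $G'$ in the cell of $G$ satisfies $\|G'-G\|_F\le2\tau\sqrt m$. The singular values of $X^\circ$ lie in $[2/\sqrt5,1]$. Writing $P^\circ$ for the projection onto its column span, we obtain

$$\|(G'-G^\circ)P^\circ\|_F\le7\tau\sqrt m.$$

Thus the projection of $G'/\gamma$ onto a fixed subspace of dimension $D=mr/2=m^2/12$ lies in a fixed ball of radius $O(\tau\sqrt D)$.

The uniform density on $[-1,1]^{m^2}$ is at most $2^{O(m^2)}$ times the standard Gaussian density. A ball of radius $s\sqrt D$ in $\mathbb R^D$ has Gaussian measure at most $(\sqrt e\,s)^D$. So the cells belonging to one code form a fraction at most $2^{O(m^2)}\tau^{m^2/12}$. Multiplying by the number of codes proves the lemma. ∎

### C.2 Independent Copies

For a $\sigma$-field $\mathcal F$, define

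$$p_\Lambda(\mathcal F,\delta)=\sup\ \Pr\big[\mathcal E,\ \operatorname{dist}(x^\star,V)<\delta\text{ for some }V\text{ in the list}\big],$$

where the supremum is over $\mathcal F$-measurable lists of at most $\Lambda$ flats.

**Lemma 8.** *Let $\mathcal B\subseteq\mathcal E$ be an event, and let $o$ be an $\mathcal F$-measurable vector. Let $I$ be a discrete random variable that, on $\mathcal B$, lies in an $\mathcal F$-measurable set of size at most $\Lambda$.*

*Draw $r$ conditionally independent copies of the input given $\mathcal F$. Let $\beta$ be the probability that all copies satisfy $\mathcal B$, all have the same $I$, and their vectors $x^\star-o$ are $\delta$-separated. Then*

$$\Pr[\mathcal B]\le r\,p_\Lambda(\mathcal F,\delta)+\Lambda\beta^{1/r}.$$

*Proof.* Condition on $\mathcal F$, and let $\beta_{\mathcal F}$ be the conditional version of $\beta$. For each candidate value $a$, put

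$$q_a=\Pr[\mathcal B,\ I=a\mid\mathcal F],\qquad s_a=\sup_V\Pr[\mathcal E,\ I=a,\ \operatorname{dist}(x^\star,V)<\delta\mid\mathcal F].$$

All copies satisfy $\mathcal B$ and $I=a$ with probability $q_a^r$. If separation fails at copy $k$, its solution is within $\delta$ of a flat determined by $o$ and the other copies. Hence

$$\beta_{\mathcal F}\ge q_a^r-r\,s_a\,q_a^{r-1},$$

which implies $q_a\le rs_a+\beta_{\mathcal F}^{1/r}$.

Choosing a nearly optimal flat for each $a$ shows that $\mathbb E\sum_as_a\le p_\Lambda(\mathcal F,\delta)$. The choice is measurable, because the strict inequality lets us use a countable dense family of flats. Now sum over $a$, take expectations, and apply Jensen's inequality. ∎

### C.3 Proof of Lemma 5

Write $f=f(\Delta)$ and $\Lambda=2^{\Delta m/50}$.

**A two-party simulation.** Alice holds $(G,b)$ and Bob holds $H$. Alice announces $b$. Each player performs the reads of their own half, and they pass the solver's state at every switch. The final state is announced when the solver halts.

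Alice knows her past addresses and all her records. She can therefore tell whether her next read will close a window. She uses two markers:

- She sends *resume*, together with the current state, after announcing $b$ and after each closing read.
- She sends *pause* just before each closing read.

If the run halts or is cut off, she sends the remaining markers with no further reads. The simulation stops at the $f$-th pause.

By (R1), the transcript has $O(m^2)$ bits. Let $\mathcal T$ be the transcript at a given marker. The inputs that produce any one value of $\mathcal T$ form a product set, so the players' inputs are independent given $\mathcal T$.

We track $p_1(\sigma(\mathcal T,H),\delta)$ at the start and at pauses. We track $p_\Lambda(\sigma(\mathcal T,G,b),\delta)$ at resumes.

**The start.** Condition on $G$ and $H$ in $\mathcal E$. The matrix of (3) has norm at most $3/2$ and maps $x^\star$ to $(b,0)$. If $x^\star$ is within $1/4$ of a fixed flat, then $b$ is within $3/8$ of a fixed linear subspace of dimension at most $r+1\le m/4$. By (P2),

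$$p_1(\sigma(H),1/4)\le e^{-\Omega(m)}.$$

**Claim.** *If the tracked quantity is at most $p$ at distance $\delta$, then at the next marker it is at most $rp+2^{-m}$ at distance $\tau\delta$.*

Let $\mathcal T$ be the current transcript. Fix a list of flats that is admissible at the next marker. Let $\mathcal B$ be the event that $\mathcal E$ holds and $x^\star$ is within $\tau\delta$ of a listed flat. There are two cases.

**From the start or a pause to a resume.** Bob is inactive, so the list is a function of $(\mathcal T,G,b)$. Apply Lemma 8 with $\mathcal F=\sigma(\mathcal T,H)$, $o=0$, a constant $I$, and list size one.

To bound $\beta$, fix a value of $\mathcal T$ and a list position for each copy. There are $2^{O(m^2)}\Lambda^r$ choices. By the product structure, we may draw the copies of $(G,b)$ from Alice's conditional law, independently of $H$. Dropping the requirement that $H$ be consistent with the transcript only enlarges the event.

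Given the copies, the $r$ flats are fixed and $H$ is uniform. Each solution has the form $(Hx'',x'')$, so it lies in the graph of $H$ with the two blocks exchanged. Lemma 7 gives

$$\beta\le2^{O(m^2)}\,2^{\Delta m^2/300}\,2^{-\Delta m^2/24}.$$

**From a resume to a pause.** Let $I$ be the string of Alice's reads in this phase. By construction it is not heavy. Put $\mathcal F=\sigma(\mathcal T,G,b)$, which determines her earlier addresses $\omega$.

For each length, at most $2^{\Delta m/100}$ strings have surprise at most $\Delta m/100$ after $\omega$. So $I$ lies in an $\mathcal F$-measurable set of size at most $(n^3+1)2^{\Delta m/100}\le\Lambda$. Apply Lemma 8 with $o=(0,b)$, noting that $x^\star-o=(x',Gx')$.

The transcript at the pause is a function of $(\mathcal T,I,U_I,H)$. To compute it, run the solver from the announced state and answer Alice's reads from $U_I$, stopping when it halts or requests one more. The single flat in the list is therefore also a function of these variables.

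To bound $\beta$, fix a value of $\mathcal T$, which includes $b$, and the common value of $I$. Since $I$ is a substring of a member of $\Pi$, (R2) leaves $2^{O(m^2)}$ choices. As before, draw the copies of $H$ from Bob's conditional law, and let Alice's input have its original law.

Given the copies, the flats shifted by $-o$ depend only on $U_I$. For each value $u$ of $U_I$, let $\mathcal C(u)$ be the set of cells that Lemma 7 associates with these flats. The event defining $\beta$ requires both $G_\Delta\in\mathcal C(U_I)$ and $i_\Delta(I)\le\Delta m^2/100$.

Any pair $(u,g)$ obeying the second condition satisfies

$$\Pr[U_I=u,\ G_\Delta=g]\le2^{\Delta m^2/100}\Pr[U_I=u]\Pr[G_\Delta=g].$$

Summing over $u$ and $g\in\mathcal C(u)$ gives

$$\beta\le2^{O(m^2)}\,2^{\Delta m^2/100}\,2^{-\Delta m^2/24}.$$

In both cases, a large enough $\Delta_0$ makes $\beta\le2^{-\Delta m^2/50}$. Then $\Lambda\beta^{1/r}\le2^{-\Delta m/10}\le2^{-m}$, which proves the claim.

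**Conclusion.** Apply the claim $2f$ times. Since $2f\le\sqrt n$, the tracked probability at the last pause is at most

$$(r+1)^{2f}e^{-\Omega(m)}=e^{-\Omega(n)}.$$

The corresponding distance is $\frac14\tau^{2f}\ge2^{-2-L/2}>2^{1-L}$.

If $\mathcal E$ holds and fewer than $f$ windows close, the solver has halted by then, and the transcript determines its output. A single point is a flat, and an accurate output is within $2^{1-L}$ of $x^\star$. So this event has probability $e^{-\Omega(n)}$. ∎

### C.4 Proof of Lemma 6

**Pointwise entropy inequalities.** Fix $I$ and $\Delta$, and let $\varphi(u\mid g)$ be any conditional probability mass function. The pairs with $\Pr[U_I=u\mid G_\Delta=g]<2^{-m^2}\varphi(u\mid g)$ have total probability at most $2^{-m^2}$. Outside that event,

$$h_\Delta(I)\le-\log\varphi(U_I\mid G_\Delta)+m^2.$$

Take $\varphi$ to be, in turn, the uniform law, the law given a coarser cell, and a product of marginals. This gives

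$$h_\Delta(I)\le\operatorname{bits}(I)+m^2,\tag{7}$$

$$h_\Delta(I)\le h_{\Delta'}(I)+m^2\qquad(\Delta'\le\Delta),\tag{8}$$

$$h_\Delta(I_1\cdots I_s)\le\sum_{a=1}^sh_\Delta(I_a)+m^2.\tag{9}$$

Here $\operatorname{bits}(I)$ is the total length of the records in $I$.

Consider all substrings of members of $\Pi$, all their splittings into at most $L$ pieces, and all scales up to $L$. There are $2^{O(Ln)}=2^{o(m^2)}$ cases. So (7)–(9) hold in all of them at once, except with probability $e^{-\Omega(n)}$.

We also always have $h_\Delta(I)\ge0$. Since each cell has probability $2^{-\Delta m^2}$, Bayes' rule gives

$$i_\Delta(I)\le\Delta m^2.\tag{10}$$

**Nested partitions.** Put $f_k=f(\Delta_k)$. Then $f_k\ge\max\{8,\,L/(8\Delta_k)\}$ and $f_{k+1}\le f_k/400$.

The surprises of consecutive windows are nonnegative and sum to at most $\log|\Pi|\le cLn$. If $c\le10^{-4}$, at most $300cL/\Delta_k\le f_k/4$ windows at scale $\Delta_k$ are heavy because of surprise. So at least $3f_k/4$ of the first $f_k$ windows satisfy

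$$i_{\Delta_k}(I)>\Delta_km^2/100.\tag{11}$$

Let $\mathcal P_k$ be the partition of the first-half reads obtained by cutting after each of the first $f_j$ windows at scale $\Delta_j$, for all $j$ with $k\le j\le\ell$. Then $\mathcal P_k$ refines $\mathcal P_{k+1}$.

The scales above $k$ contribute at most $f_k/4$ cuts. Hence $|\mathcal P_k|\le2f_k$, and at least $f_k/2$ parts of $\mathcal P_k$ are uncut windows satisfying (11).

**Summing over scales.** Define

$$X_k=\sum_{I\in\mathcal P_k}h_{\Delta_{k-1}}(I),\qquad Y_k=\sum_{I\in\mathcal P_k}h_{\Delta_k}(I),\qquad X_{\ell+1}=0.$$

For a part satisfying (11), inequality (10) gives

$$h_{\Delta_{k-1}}(I)-h_{\Delta_k}(I)=i_{\Delta_k}(I)-i_{\Delta_{k-1}}(I)\ge\Delta_km^2/200.$$

For every other part, this difference is at least $-m^2$ by (8). Thus

$$X_k-Y_k\ge f_k\Delta_km^2/400-2f_km^2.$$

Applying (9) to the parts of $\mathcal P_{k+1}$ gives $Y_k\ge X_{k+1}-2f_km^2$. For $k=\ell$, this follows from nonnegativity. Since $\Delta_k\ge3200$,

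$$X_k-X_{k+1}\ge f_km^2\Big(\frac{\Delta_k}{400}-4\Big)\ge\frac{f_k\Delta_km^2}{800}\ge\frac{Lm^2}{6400}.$$

Summing over $k$ gives $X_1\ge\ell Lm^2/6400$. By (7), the run reads at least

$$X_1-2f_1m^2\ge\frac{(\ell-1)Lm^2}{6400}$$

bits. ∎
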